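# DDIM Convergence as Moment Matching Along a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DDIM step moves toward the posterior mean of the clean sample. Backour et al. showed that adding Gaussian noise with the posterior covariance improves the error bound after $K$ steps from $O(K^{-1})$ to $O(K^{-2})$, and they used this to interpret guidance. We give a simpler proof of the full result. We compare the sampler directly with the line segment that joins a noisy sample to its clean version. The velocity along this segment is a standard Gaussian vector, so the error of one step can be bounded with no assumption on the data. One scalar recursion then gives both rates, with explicit constants. The proof needs no auxiliary posterior sampler and no Markov operators, and it uses only one of the three original hypotheses. We also derive the variance-matching identities for guidance from one fact about lines and spheres.

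## 1 Introduction

Diffusion models generate data by lowering the noise level of a sample step by step. To go from level $\sigma$ to level $\sigma-\delta$, DDIM [2] forms a prediction $\tilde z$ of the clean sample and applies

$$
y\;\longmapsto\;y+\delta\,\frac{\tilde z-y}{\sigma}. \tag{1}
$$

The sampler $M(1)$ takes $\tilde z$ to be the posterior mean. The sampler $M(2)$ draws $\tilde z$ from the Gaussian with the posterior's mean and covariance.

In *Guidance as Variance Matching*, Backour et al. [1] prove that, for smooth data, $M(r)$ has error $O(K^{-r})$ after $K$ steps. The error is measured against $C^3$ test functions and in maximum mean discrepancy (MMD). Their paper numbers no theorems, and we take this result, proved in their Appendix A.1, as its main theorem. Their argument passes through a third sampler, which redraws the clean sample from the full posterior at every step.

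Our starting point is that nothing has to be redrawn. Fix one clean sample $Z$ and one noise vector $\varepsilon$. The point $Z+\sigma\varepsilon$ has the correct law at every noise level, and it moves with constant velocity $-\varepsilon$ as $\sigma$ decreases. *The sampler $M(r)$ replaces this velocity by one with the same first $r$ moments given the current position.* Taylor's theorem then gives an error of order $\delta^{r+1}$ per step, controlled by Gaussian moments alone.

In this note, we:

- **Reprove both rates at full strength** by a single recursion (Theorem 1, Appendix A.1).
- **Remove two of the three hypotheses** and make the constants explicit.
- **Reprove the variance-matching identities** for independent models and for checkpoints in one argument (Theorem 2, Appendix A.2).

## 2 Related Work

**Why does the posterior covariance help?** Schioppa and Salimans [3] proposed a DDIM sampler with covariance-shaped noise. For DDPM, Akhtar et al. [4] showed by information-theoretic methods that full covariance matching gives path-space KL divergence $O(K^{-2})$. The closest work is [1], which contains the only earlier proof of the rates for $M(2)$ that we know. The rates and the guidance identities are due to [1]. Our contribution is the simpler derivation.

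**Comparing a step with a straight path.** The line $Z+\sigma\varepsilon$ underlies DDIM [2] and flow matching [5, 6]. Recent papers identify the conditional covariance of the velocity as the term that a deterministic Euler step misses [7, 8, 9]. In particular, [9] Taylor-expands an Euler step against the next point of the straight path. We take this comparison one order further and use it for a nonasymptotic global bound.

**From one step to many.** Replacing a random vector by one with matching moments is Lindeberg's method [10], and measuring the result in a smooth-function metric follows Zolotarev [11]. Combining a local error with a stability bound is classical in weak approximation [12, 13], and [1] does so too. Our composition inequality is a finite-order form of Cauchy's method of majorants. The Fourier formula for MMD is standard [15].

## 3 Background

**Forward process.** Let $Z\sim p_{\rm data}$ and $\varepsilon\sim\mathcal N(0,I)$ be independent vectors in $\mathbb R^d$. We index noise levels by step, $\sigma_{\max}=\sigma_0>\dots>\sigma_K=0$, and put $\delta_k=\sigma_k-\sigma_{k+1}$ and $h=\max_k\delta_k$. The points $X_k=Z+\sigma_k\varepsilon$ satisfy

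$$
X_{k+1}=X_k-\delta_k\varepsilon,\qquad X_K=Z. \tag{2}
$$

**Posterior moments.** For $k<K$, let $\mu_k(x)$ and $\Sigma_k(x)$ be the mean and covariance of $Z$ given $X_k=x$, and set

$$
b_k(x)=\frac{\mu_k(x)-x}{\sigma_k},\qquad S_k(x)=\frac{\Sigma_k(x)^{1/2}}{\sigma_k}.
$$

Since $-\varepsilon=(Z-X_k)/\sigma_k$,

$$
\mathbb E[-\varepsilon\mid X_k]=b_k(X_k),\qquad \operatorname{Cov}(-\varepsilon\mid X_k)=S_k(X_k)^2. \tag{3}
$$

**Sampling.** Let $\xi_0,\dots,\xi_{K-1}$ be standard Gaussian vectors, independent of each other and of $(Z,\varepsilon)$. As in [1], sampling starts from the exact law at the top noise level, so we take $Y_0=X_0$. The update (1) reads

$$
Y_{k+1}=Y_k+\delta_k v_k(Y_k),\qquad
v_k(x)=\begin{cases}b_k(x)&\text{for }M(1),\\ b_k(x)+S_k(x)\xi_k&\text{for }M(2).\end{cases} \tag{4}
$$

**Measuring smoothness and error.** When analyzing $M(r)$, put $n=r+1$. For an $n$ times differentiable function $g$ on $\mathbb R^d$ with scalar, vector or matrix values, define

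$$
[g]_j=\frac1{j!}\sup_x|\nabla^jg(x)|,\qquad \|g\|=[g]_1+\dots+[g]_n.
$$

Here $|\cdot|$ is the Euclidean norm on vectors and the operator norm on matrices and multilinear maps. The seminorm $\|\cdot\|$ involves only derivatives, and $\|\mathrm{id}\|=1$.

The Gaussian-kernel MMD with bandwidth $\ell>0$ is given by [14]

$$
\operatorname{MMD}(p,q)^2=\iint e^{-|x-y|^2/(2\ell^2)}\,d(p-q)(x)\,d(p-q)(y). \tag{5}
$$

## 4 Revisiting the Earlier Proof

Backour et al. assume the following, uniformly in the input and the noise level:

- **(H1)** The derivatives of $b$ and $S$ through order three are bounded.
- **(H2)** $S$ is bounded.
- **(H3)** The third absolute central moment of the posterior is $O(\sigma^3)$.

**The one-step error is needed only on average.** Hypotheses (H2) and (H3) serve to compare two transition operators at every input. However, this comparison is then only integrated against the true noisy marginal. Under that marginal, the velocity of a full-posterior step has the law of $-\varepsilon$, whose moments are known. Working on the line (2) from the outset therefore removes the following steps.

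| In [1] | Here |
|---|---|
| Construct the full-posterior sampler and prove that it preserves the marginals | Not needed: (2) holds by definition |
| Bound the one-step error at every input, using (H2) and (H3) | Bound its average by Jensen's inequality, for arbitrary data |
| Telescope products of two families of Markov operators and bound the derivatives of the propagated test functions | Condition on one step's noise to get a scalar recursion |
| Bound three derivatives on the unit ball of a reproducing kernel Hilbert space | Test against cosines |

**What the proofs share.** Both use one Taylor expansion and the chain rule. The chain-rule estimate is stated without its computation in [1], and we write it out.

## 5 Convergence as Moment Matching

### 5.1 Matching $r$ moments gives order $r$

Let $A=\bigl(\mathbb E(1+|\varepsilon|)^3\bigr)^{1/3}$, so that $1\le A\le1+\sqrt{d+1}$.

**Theorem 1.** *Let $r\in\{1,2\}$ and $n=r+1$. Suppose that $\|b_k\|\le L$ for all $k<K$, and also $\|S_k\|\le L$ if $r=2$. Then, for every bounded $\varphi:\mathbb R^d\to\mathbb R$ with $\|\varphi\|<\infty$, the output of $M(r)$ satisfies*

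$$
|\mathbb E\varphi(Y_K)-\mathbb E\varphi(Z)|\le C\,\|\varphi\|\,h^r,\qquad C=2A^{2n}\sigma_{\max}\,e^{nAL\sigma_{\max}}. \tag{6}
$$

*Moreover, with $\omega\sim\mathcal N(0,\ell^{-2}I)$,*

$$
\operatorname{MMD}\bigl(\operatorname{Law}(Y_K),p_{\rm data}\bigr)\le C\,\bigl(\mathbb E(1+|\omega|)^{2n}\bigr)^{1/2}\,h^r. \tag{7}
$$

This contains the result of [1]. Hypothesis (H1) supplies an $L$ that does not depend on the grid, and the $C^3$ norm of $\varphi$ controls $\|\varphi\|$. Hence, on any grids with $h=O(1/K)$, both errors are $O(K^{-1})$ for $M(1)$ and $O(K^{-2})$ for $M(2)$. The proof is in Appendix A.1.

### 5.2 Guidance matches two moments

Backour et al. connect $M(2)$ to guidance through a model of training. At a fixed noisy input, a denoiser averages independent targets $z_1,z_2,\dots$ drawn from the posterior, which has mean $\mu$ and covariance $\Sigma$. A weak model averages $m_0\ge1$ targets and a strong model averages $m_1>m_0$. The two sets of targets are disjoint for independent models (id) and nested when the weak model is a checkpoint (cp).

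We cover both cases by writing $D_i=\sum_j a_i(j)z_j$, where $a_0\ne a_1$ are fixed probability vectors with finite support. The guided prediction is $D_w=(1-w)D_0+wD_1$.

**Theorem 2.** *The prediction $D_w$ has mean $\mu$ and covariance $c(w)\Sigma$, where*

$$
c(w)=|(1-w)a_0+wa_1|^2.
$$

*The equation $c(w)=1$ has exactly two roots, $w_-\le0$ and $w_+\ge1$. If $\mathbb E|Z|^2<\infty$ and a root is used at every input, then the covariance of $D_w$ over inputs and targets is $\operatorname{Cov}(Z)$. In the two cases above,*

$$
w^{\rm id}_\pm=\frac{m_1\pm\sqrt{m_0m_1(m_0+m_1-1)}}{m_0+m_1},\qquad
w^{\rm cp}_\pm=1\pm\sqrt{\frac{m_0(m_1-1)}{m_1-m_0}}, \tag{8}
$$

*and $w_+^{\rm cp}>w_+^{\rm id}$.*

The reason is that a line through two distinct points of the unit ball meets the unit sphere twice (Appendix A.2). The last inequality, which [1] obtains from expansions for large $m_0,m_1$, holds for all $1\le m_0<m_1$.

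## 6 What the Proof Also Gives

The following two facts are proved in Appendix A.3. Neither is used for Theorems 1 and 2.

**The noise need not be Gaussian, and $r$ can be arbitrary.** Let $r\ge1$ and $n=r+1$. Suppose that step $k$ uses a random $C^n$ denoiser $\tilde D_k$, independent of the other steps and of $(Z,\varepsilon)$. Assume that, for every $x$, the moments of $\tilde D_k(x)$ through order $r$ equal those of the posterior. Put $v_k(x)=(\tilde D_k(x)-x)/\sigma_k$ in (4). If $\mathbb E\|v_k\|^n\le\Lambda^n$ and $\mathbb E|v_k(X_k)|^n+\mathbb E|\varepsilon|^n\le B$ for all $k$, then (6) holds with $C=B\sigma_{\max}e^{n\Lambda\sigma_{\max}}$.

**The omitted hypotheses are redundant.** Hypothesis (H1) implies both (H2) and (H3). Dropping them thus shortens the statement and the proof, but does not enlarge the class of data covered for $M(2)$.

## 7 Conclusion

The samplers $M(1)$ and $M(2)$ imitate motion along a straight line, matching one or two conditional moments of its velocity. Comparing them with that line proves both rates of [1] in one recursion.

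**Limitations.** As in [1], the rates are upper bounds and require exact posterior moments. Smoothness that is uniform down to zero noise is a strong assumption. It fails for a point mass, where $\nabla b_k=-I/\sigma_k$. Theorem 2 concerns the averaging model of [1], and we do not claim that trained networks obey it.

## References

[1] A. Backour, A. Lukoianov, F. Permenter, T. Jaakkola, J. Solomon, V. Sitzmann. Guidance as variance matching. arXiv:2611.34801, 2026.

[2] J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[3] A. Schioppa, T. Salimans. Covariance-aware sampling for diffusion models. arXiv:2605.13910, 2026.

[4] M. S. Akhtar, A. El Gadarri, V. F. Farias, A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723, 2026.

[5] X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. ICLR, 2023.

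[6] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

[7] E. Obzherin, V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026.

[8] Z. Liu, J. Olszewski, J. Xu. Potential flow, stress, and straightness in flow matching: Euler error on Gaussian-mixture targets. arXiv:2611.18343, 2026.

[9] Inference-time self-aligned drift for few-step flow matching. arXiv:2612.11580, 2026.

[10] J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Math. Z. 15, 1922.

[11] V. M. Zolotarev. *Modern Theory of Summation of Random Variables.* VSP, 1997.

[12] G. N. Milstein. *Numerical Integration of Stochastic Differential Equations.* Kluwer, 1995.

[13] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl. 8, 1990.

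[14] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. JMLR 13, 2012.

[15] B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, G. Lanckriet. Hilbert space embeddings and metrics on probability measures. JMLR 11, 2010.

# Appendix

## A Proofs

### A.1 Convergence rates (Theorem 1)

Let

$$
\eta_k=\sup\bigl\{|\mathbb Ef(Y_k)-\mathbb Ef(X_k)|:\ f\text{ bounded},\ \|f\|\le1\bigr\},
$$

so that $\eta_0=0$. Fix $k<K$ and one such $f$. Write $T=\mathrm{id}+\delta_kv_k$ and $U=v_k(X_k)$. By (2) and (4),

$$
\mathbb Ef(Y_{k+1})-\mathbb Ef(X_{k+1})
=\underbrace{\mathbb E\bigl[f(T(Y_k))-f(T(X_k))\bigr]}_{\text{inherited error}}
+\underbrace{\mathbb E\bigl[f(X_k+\delta_kU)-f(X_k-\delta_k\varepsilon)\bigr]}_{\text{new error}}. \tag{9}
$$

**The new error.** Let $R=\mathbb E[|\varepsilon|^2\mid X_k]^{1/2}$. By (3), $R^2=|b_k(X_k)|^2+\operatorname{tr}\bigl(S_k(X_k)^2\bigr)$, so $|U|\le R\,(1+|\xi_k|)$. Since $2\le n\le3$, Jensen's inequality gives $\mathbb ER^n\le\mathbb E|\varepsilon|^n\le A^n$. As $\xi_k$ is independent of $R$, we get $\mathbb E|U|^n\le A^{2n}$.

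Expand $f(X_k+u)$ to degree $r$ in $u$. The coefficients are bounded functions of $X_k$, and the remainder is at most $[f]_n|u|^n\le|u|^n$. By (3) and (4), $U$ and $-\varepsilon$ have the same moments through order $r$ given $X_k$. The two Taylor polynomials therefore cancel in expectation, leaving

$$
|\text{new error}|\le\delta_k^n\bigl(\mathbb E|U|^n+\mathbb E|\varepsilon|^n\bigr)\le2A^{2n}\delta_k^n.
$$

**The inherited error.** Condition on $\xi_k$. This makes $T$ deterministic and does not change the laws of $X_k$ and $Y_k$. The chain rule gives

$$
\begin{aligned}
{}[f\circ T]_1&\le[f]_1[T]_1,\\
{}[f\circ T]_2&\le[f]_1[T]_2+[f]_2[T]_1^2,\\
{}[f\circ T]_3&\le[f]_1[T]_3+2[f]_2[T]_1[T]_2+[f]_3[T]_1^3,
\end{aligned}
$$

where the last line is used only for $n=3$. Adding the first $n$ lines and using $\|T\|\le1+\delta_k\|v_k\|$,

$$
\|f\circ T\|\le\sum_{j=1}^n[f]_j\,\|T\|^j\le\bigl(1+\delta_k\|v_k\|\bigr)^n. \tag{10}
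$$

The function $f\circ T$ is bounded, so the conditional inherited error is at most $\eta_k\|f\circ T\|$ in absolute value. Also $\|v_k\|\le L(1+|\xi_k|)$. Averaging over $\xi_k$ and applying Minkowski's inequality,

$$
|\text{inherited error}|\le\eta_k\,(1+AL\delta_k)^n\le e^{nAL\delta_k}\,\eta_k.
$$

**Solving the recursion.** Taking the supremum over $f$ in (9) gives

$$
\eta_{k+1}\le e^{nAL\delta_k}\,\eta_k+2A^{2n}\delta_k^n.
$$

Since $\eta_0=0$ and $\sum_k\delta_k=\sigma_{\max}$,

$$
\eta_K\le2A^{2n}e^{nAL\sigma_{\max}}\sum_k\delta_k^{r+1}\le Ch^r.
$$

This is (6), because $X_K=Z$.

**Passing to MMD.** Let $\nu=\operatorname{Law}(Y_K)-p_{\rm data}$. The kernel in (5) equals $\mathbb E_\omega e^{i\omega\cdot(x-y)}$, so Fubini's theorem gives

$$
\operatorname{MMD}^2=\mathbb E_\omega\Bigl|\int e^{i\omega\cdot x}\,d\nu(x)\Bigr|^2.
$$

For each $\omega$, this modulus equals $\int\cos(\omega\cdot x-\theta)\,d\nu(x)$ for a suitable phase $\theta$. The cosine has seminorm at most $\sum_{j=1}^n|\omega|^j/j!\le(1+|\omega|)^n$. Applying (6) to it gives (7). ∎

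### A.2 Variance matching (Theorem 2)

The prediction $D_w$ combines i.i.d. targets with the weights $(1-w)a_0+wa_1$, which sum to one. It therefore has mean $\mu$ and covariance $c(w)\Sigma$.

Since $a_0\ne a_1$, the quadratic $c$ is strictly convex. Probability vectors lie in the unit ball, so $c(0),c(1)\le1$. Hence $c=1$ has exactly two roots $w_-\le0$ and $w_+\ge1$, and $c<1$ exactly between them.

At a root, $D_w$ and $Z$ have the same first and second moments given the noisy input. Averaging over that input shows that they have the same covariance.

In both special cases $|a_i|^2=1/m_i$. The inner product $a_0\cdot a_1$ is $0$ for disjoint targets and $1/m_1$ for nested ones. Thus

$$
c_{\rm id}(w)=\frac{(1-w)^2}{m_0}+\frac{w^2}{m_1},\qquad
c_{\rm cp}(w)=c_{\rm id}(w)-\frac{2w(w-1)}{m_1},
$$

and the quadratic formula gives (8). Finally, $c_{\rm id}(1)=1/m_1<1$ implies $w_+^{\rm id}>1$. Then $c_{\rm cp}(w_+^{\rm id})<1$, so $w_+^{\rm id}<w_+^{\rm cp}$. ∎

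### A.3 The claims of Section 6

**General random denoisers.** The Taylor polynomial of $f\circ T$ is obtained by substituting that of $T$ into that of $f$ and truncating. Symmetrizing a multilinear map does not increase its norm, so for $m\le n$,

$$
[f\circ T]_m\le\sum_{j=1}^m[f]_j\sum_{\substack{i_1+\dots+i_j=m\\ i_1,\dots,i_j\ge1}}[T]_{i_1}\cdots[T]_{i_j}.
$$

Summing over $m$ proves (10) for every $n$.

Now use (9), conditioning on $\tilde D_k$ in place of $\xi_k$. By (10) and Minkowski's inequality, the inherited error is at most $(1+\Lambda\delta_k)^n\eta_k$. Given $X_k$, the vectors $U$ and $-\varepsilon$ are the images of $\tilde D_k(X_k)$ and $Z$ under the same affine map, so their moments agree through order $r$. The new error is therefore at most $B\delta_k^n$. Solving the recursion gives the claim. ∎

**Redundancy of (H2) and (H3).** Fix a noise level $\sigma>0$, drop the index $k$, and let $L$ bound $|\nabla b|$. The posterior at $x$ is proportional to $e^{-|x-z|^2/(2\sigma^2)}p_{\rm data}(dz)$. Differentiating its mean gives the second-order Tweedie identity $\nabla\mu=\Sigma/\sigma^2$. Hence $S^2=I+\sigma\nabla b\preceq\kappa I$ with $\kappa=1+L\sigma_{\max}$, which is (H2).

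For (H3) we use the standard exponential-tilting argument. Consider $W=(Z-\mu(x))/\sigma$ under the posterior at $x$. Tilting this posterior by $e^{\theta\cdot W}$, for $\theta\in\mathbb R^d$, gives the posterior at $x+\sigma\theta$. So $\log\mathbb Ee^{\theta\cdot W}$ has Hessian $S(x+\sigma\theta)^2\preceq\kappa I$, and its value and gradient vanish at $\theta=0$. It follows that $\mathbb Ee^{\theta\cdot W}\le e^{\kappa|\theta|^2/2}$. This bounds $\mathbb E|W|^3$ in terms of $\kappa$ and $d$ alone, which is (H3). ∎
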